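\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{{\mathcal{A}^0}}
\newcommand{\eb}{\boldsymbol{\beta}}
\newcommand{\et}{\boldsymbol{\theta}}
\newcommand{\eS}{\boldsymbol{\Sigma}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\eu}{\mathbf{u}}
\newcommand{\eg}{\mathbf{g}}
\title{A short proof of the oracle properties of the seamless $L_0$ quantile estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rate and the oracle properties stated by Ciuperca (2015) for quantile regression with the seamless $L_0$ penalty and a growing number of regressors. Sparsity follows from a deterministic inequality. Asymptotic normality follows from an exact orthogonality relation, without any expansion of the quantile process. The original statement fails for some tuning parameters and for very small coefficients. We prove it for the local minimizer examined in the original proof, and for the global minimizer in every case in which it is true. The assumptions on the errors, the design and the dimension are unchanged.
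\end{abstract}
\textit{Keywords:} quantile regression, growing dimension, seamless $L_0$ penalty, oracle properties, Stein identity.\\
\textit{MSC}: Primary 62F12; secondary 62J05.

\section{Introduction}
We work with the linear model
\[
Y_i=\XX_i^t\eb^0+\varepsilon_i,\qquad i=1,\dots,n,
\]
in which the $\XX_i\in\R^{d_n}$ are deterministic, and both $d_n$ and $\eb^0$ may vary with $n$. The aim is to recover the set $\A\equiv\{j;\ \beta_j^0\ne0\}$ and to estimate the coefficients on it as accurately as if it were known. For least squares, \citet{DHL13} do this with the seamless $L_0$ penalty
\[
p(t)\equiv\frac{\lambda_n}{\log 2}\log\Big(1+\frac{|t|}{|t|+\gamma_n}\Big),\qquad \lambda_n,\gamma_n>0 .
\]
\citet{C15} combines this penalty with the quantile loss. Her main result, Theorem 2, asserts correct selection and asymptotic normality. It rests on her Theorem 1, which gives the convergence rate. We prove both results, keeping the numbering of the arXiv version. Her separate result on a BIC criterion is not considered.

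The statement needs a correction. It is made for the global minimizer and without a lower bound on the nonzero coefficients, and in that form it is false (Remark \ref{r:false}). The original proof actually examines a minimizer near $\eb^0$ and uses $|\beta_j^0|>C>0$ on $\A$. We treat that minimizer under a weaker lower bound. We then show that this covers the global minimizer whenever the oracle properties hold for it.

The difficult part is normality. In \citet{C15}, the quantile process is expanded at a fixed parameter, and the expansion is then used at the estimator. Convexity justifies this step in bounded dimension \citep{P91}, but the assumptions allow any $d_n=o(n^{1/2})$. The general normality theorems for quantile regression require $d_n^3/n\to0$, up to logarithms \citep{W89,HS00}, and a cubic condition also appears in \citet{JHS26}. Smoothing the loss gives $d_n^{8/3}/n\to0$ \citep{HPTZ23}. \citet{CW26} go further for the special design of a panel with fixed effects. None of these results contains the one needed here.

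Our proof never expands the process. It starts from the first-order condition and shows that the remainders of the individual observations, corrected at the interpolated points, are \emph{exactly orthogonal}. One second moment bound then suffices. Sparsity takes one deterministic inequality, and the rate takes one application of the contraction principle. No covering or chaining argument is used.

Several ingredients are borrowed. The rate argument is standard; see \citet{BC11}. Deterministic lower bounds on the nonzero entries of a minimizer are known for other concave penalties \citep{CXY10}. Our integration by parts is the analogue, for uniform variables, of the second-order Stein formula of \citet{BZ21}. The derivative of a quantile fit is used by \citet{LZ08} to count degrees of freedom, and a cross term vanishes in a similar way in the variance formula for Poisson hulls of \citet{LM22}. We have not seen the orthogonality relation itself (Lemma \ref{l:orth}) or its consequence (Lemma \ref{l:lin}) elsewhere.

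The letters $c,C$ stand for positive constants that do not depend on $n$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and ``w.h.p.'' for ``with probability tending to one''. Inequalities are meant for $n$ large, and minimizers are chosen measurably.

Section 2 contains the rate and the oracle properties, and Section 3 deals with the global minimizer. The three lemmas on which they rely, none of which involves the penalty $p$, are proved in Section 4.

\section{Seamless $L_0$ quantile estimator}
Fix $\tau\in(0,1)$, put $\rho_\tau(t)\equiv t(\tau-\ind_{t<0})$, and let
\[
Q_n(\eb)\equiv\frac1{2n}\sum_{i=1}^n\rho_\tau(Y_i-\XX_i^t\eb)+\sum_{j=1}^{d_n}p(\beta_j).
\]
With $\alpha_n\equiv(d_n/n)^{1/2}$ and $M_n\equiv\max_i\|\XX_i\|$, the assumptions of \citet{C15} are the following.
\begin{itemize}
\item[\textit{(A1)}] The $\varepsilon_i$ are i.i.d., with distribution function $F$, density $f$, and $F(0)=\tau$. Near $0$, $f$ is positive and has a bounded derivative.
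\item[\textit{(A2)}] The eigenvalues of $\eS\equiv n^{-1}\sum_i\XX_i\XX_i^t$ lie in a fixed interval $[r_0,R_0]\subset(0,\infty)$.
\item[\textit{(A3)}] $M_n\alpha_n\to0$.
\item[\textit{(A4)}] $d_n/n\to0$.
\item[\textit{(A5)}] $\lambda_n=O(1)$, $\lambda_n/\alpha_n\to\infty$ and $\gamma_n=O(\alpha_n/n)$.
\end{itemize}
In place of a constant lower bound on the coefficients we use the condition of \citet{DHL13}:
\begin{itemize}
\item[\textit{(A6)}] There is a sequence $b_n$ such that $b_n/\alpha_n\to\infty$ and $|\beta_j^0|\ge b_n$ for all $j\in\A$.
\end{itemize}
In this section, $\widehat\eb_n$ is any minimizer of the continuous, coercive function $Q_n$ over
\[
\Omega_n\equiv\{\eb\in\R^{d_n};\ |\beta_j|\ge b_n/2\text{ for all }j\in\A\}.
\]
Remark \ref{r:local} identifies it with the local minimizer of the original proof.

We need two facts about the penalty. First, for $t>0$ we have $p'(t)=\frac{\lambda_n}{\log2}\big(\frac1{t+\gamma_n/2}-\frac1{t+\gamma_n}\big)$, so (A5) gives
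\begin{equation}\label{e:flat}
n|p'(t)|\le C\alpha_n/t^2,\qquad n|p''(t)|\le C\alpha_n/t^3 .
\end{equation}
Second, $p(t)\ge\lambda_n|t|/(|t|+\gamma_n)$, because $\log(1+x)\ge x\log 2$ on $[0,1]$. Replacing $\beta_j$ by $0$ removes the term $p(\beta_j)$ from $Q_n$ and raises the loss by at most $(2n)^{-1}\sum_i|X_{ij}\beta_j|\le R_0^{1/2}|\beta_j|/2$. If this replacement does not decrease $Q_n$, we must therefore have
\begin{equation}\label{e:gap}
\beta_j=0\qquad\text{or}\qquad|\beta_j|\ge2R_0^{-1/2}\lambda_n-\gamma_n .
\end{equation}

We rescale by $\xx_i\equiv\XX_i/\sqrt n$ and $\et\equiv\sqrt n(\eb-\eb^0)$, and we put $h_n\equiv\max_i\|\xx_i\|$. Then (A3) reads $h_n\sqrt{d_n}\to0$, and
\begin{equation}\label{e:split}
2n[Q_n(\eb)-Q_n(\eb^0)]=G_n(\et)+P_n(\et)+2n\sum_{j\notin\A}p(\beta_j),
\end{equation}
where
\[
G_n(\et)\equiv\sum_{i=1}^n[\rho_\tau(\varepsilon_i-\xx_i^t\et)-\rho_\tau(\varepsilon_i)],\qquad
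P_n(\et)\equiv2n\sum_{j\in\A}[p(\beta_j)-p(\beta_j^0)].
\]
Write $\widehat\et\equiv\sqrt n(\widehat\eb_n-\eb^0)$, and fix $a>0$ such that $f$ is positive and Lipschitz on $[-2a,2a]$.

\begin{theorem}\label{t:rate}
If (A1)--(A6) hold, then $\|\widehat\eb_n-\eb^0\|=O_\PP(\alpha_n)$.
\end{theorem}
\begin{proof}
Since $p$ is even, \eqref{e:flat} gives, for $\eb\in\Omega_n$,
\begin{equation}\label{e:P}
|P_n(\et)|\le\frac{C\alpha_n}{b_n^2}\sum_{j\in\A}\frac{|\theta_j|}{\sqrt n}\le C\frac{\alpha_n^2}{b_n^2}\|\et\| .
\end{equation}
The left side of \eqref{e:split} is nonpositive at $\widehat\eb_n$, so $G_n(\widehat\et)\le C(\alpha_n/b_n)^2\|\widehat\et\|=o(1)\|\widehat\et\|$. For fixed $B>0$, Lemma \ref{l:growth} with $r=B\sqrt{d_n}$ now shows that $\|\widehat\et\|<B\sqrt{d_n}$ with probability at least $1-C/B$.
\end{proof}

\begin{remark}\label{r:local}
This argument applies simultaneously to all $\eb\in\Omega_n$ with $Q_n(\eb)\le Q_n(\eb^0)$. Moreover, the ball $\|\eb-\eb^0\|\le B\alpha_n$ used by \citet{C15} lies in $\Omega_n$. With probability at least $1-C/B$, the minimizers over $\Omega_n$ are thus exactly the minimizers over this ball, and they are local minimizers of $Q_n$ on $\R^{d_n}$.
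\end{remark}

A subscript $\A$ denotes restriction to the coordinates in $\A$.

\begin{theorem}\label{t:oracle}
Suppose that (A1)--(A6) hold.\\
(i) $\PP[\{j;\ \widehat\beta_j\ne0\}=\A]\to1$.\\
(ii) For any deterministic unit vectors $\eu=\eu_n\in\R^{|\A|}$,
\[
\sqrt n\,(\eu^t\eS_\A^{-1}\eu)^{-1/2}\,\eu^t(\widehat\eb_\A-\eb^0_\A)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N\Big(0,\frac{\tau(1-\tau)}{f^2(0)}\Big),
\]
where $\eS_\A\equiv n^{-1}\sum_i\XX_{i,\A}\XX_{i,\A}^t$.
\end{theorem}
\begin{proof}
\textit{(i)} The coordinates in $\A$ are nonzero on $\Omega_n$. Any other coordinate can be set to zero without leaving $\Omega_n$, so it satisfies \eqref{e:gap}. By Theorem \ref{t:rate} and (A5), $\max_{j\notin\A}|\widehat\beta_j|+\gamma_n=o_\PP(\lambda_n)$. Hence all these coordinates vanish w.h.p.

\textit{(ii)} By (i) we may work in the submodel $\A$, which inherits (A1) and (A2). By (A3) and (A6) we can choose $r_n$ such that
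\[
r_n/\sqrt{d_n}\to\infty,\qquad r_nh_n\to0,\qquad r_n\le\sqrt n\,b_n/2 .
\]
W.h.p., $\widehat\et_\A$ lies in the ball $\|\et\|\le r_n$ and minimizes $G_n+P_n$ there. Let $\eg_n\equiv\nabla P_n(\mathbf 0)$. By \eqref{e:P}, $\|\eg_n\|\to0$. By \eqref{e:flat} and Taylor's formula, on the ball,
\[
|P_n(\et)-\eg_n^t\et|\le\frac{C\alpha_n}{b_n^3}\,\frac{r_n^2}{n}\le\frac{C\alpha_n}{b_n}\to0 .
\]
So Lemma \ref{l:lin} applies, and with $w_i=\eu^t\eS_\A^{-1}\xx_{i,\A}$ it gives
\[
f(0)\,\eu^t\widehat\et_\A=\sum_iw_i(\tau-\ind_{\varepsilon_i\le0})+o_\PP(1).
\]
Here $\sum_iw_i^2=\eu^t\eS_\A^{-1}\eu\ge1/R_0$ and $\max_i|w_i|\le h_n/r_0\to0$. Lindeberg's theorem completes the proof.
\end{proof}

\section{Tuning parameter and global minimizer}
Now let $\bar\eb_n$ be a minimizer of $Q_n$ over all of $\R^{d_n}$. Each of its coordinates satisfies \eqref{e:gap}.

\begin{theorem}\label{t:global}
Suppose that (A1)--(A5) hold.\\
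(i) The conclusions of Theorem \ref{t:oracle} hold for $\bar\eb_n$ if and only if (A6) holds and, w.h.p., $\bar\beta_j\ne0$ for all $j\in\A$. The conclusion of Theorem \ref{t:rate} then holds too.\\
(ii) This is the case if (A6) holds and $\lambda_n|\A|^{1/2}=o\big(b_n\min(b_n,1/M_n)\big)$.
\end{theorem}
\begin{proof}
\textit{(i)} For sufficiency, replace $b_n$ by $\min(b_n,R_0^{-1/2}\lambda_n)$, which preserves (A6). By \eqref{e:gap}, w.h.p.\ $\bar\eb_n$ belongs to $\Omega_n$, and so minimizes $Q_n$ there. Theorems \ref{t:rate} and \ref{t:oracle} then apply. For necessity, only (A6) needs proof. Let $j=j_n$ minimize $|\beta_j^0|$ over $\A$. Normality gives $\bar\beta_j-\beta_j^0=O_\PP(n^{-1/2})$, while correct selection and \eqref{e:gap} give $|\bar\beta_j|\ge2R_0^{-1/2}\lambda_n-\gamma_n$ w.h.p. Hence $|\beta_j^0|/\alpha_n\to\infty$.

\textit{(ii)} The function $p$ is increasing and concave on $[0,\infty)$, with $p(0)=0$ and $p\le\lambda_n$. Thus $p(\beta_j^0)-p(\beta_j)\le\lambda_n|\beta_j-\beta_j^0|/b_n$ for $j\in\A$. Put $\bar\et=\sqrt n(\bar\eb_n-\eb^0)$ and $r=\sqrt n\min(b_n/2,a/M_n)$. By \eqref{e:split},
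\[
G_n(\bar\et)\le2\lambda_nb_n^{-1}(n|\A|)^{1/2}\|\bar\et\|=o(r)\|\bar\et\| .
\]
Since $r/\sqrt{d_n}\to\infty$, Lemma \ref{l:growth} gives $\|\bar\et\|<r$ w.h.p., and then $\bar\eb_n\in\Omega_n$.
\end{proof}

\begin{remark}\label{r:false}
Assumptions (A1)--(A5) alone are not enough. Take $d_n=1$, $X_i=1$, $\beta^0=1$, $\lambda_n=1$ and $\gamma_n=n^{-3/2}$. By \eqref{e:gap}, either $\bar\beta_n=0$ or $|\bar\beta_n|\ge2-\gamma_n$, so $\bar\beta_n$ is not even consistent. If instead $\beta^0=n^{-1/2}$, then (A6) fails, and the oracle properties fail for every choice of tuning parameters allowed by (A5).
\end{remark}

\section{Lemmas}
\begin{lemma}\label{l:growth}
Under (A1) and (A2), there are $c,C>0$ such that, for $0<r\le a/h_n$,
\[
\PP\big[G_n(\et)\ge cr\|\et\|\text{ whenever }\|\et\|\ge r\big]\ge1-C\sqrt{d_n}/r .
\]
\end{lemma}
\begin{proof}
On the sphere $\|\et\|=r$ we have $\E G_n(\et)=\sum_i\int_0^{\xx_i^t\et}[F(s)-\tau]\,ds\ge2cr^2$. Let $\sigma_i$ be independent uniform signs. The symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{LT91} state that
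\[
\E\sup_{\mathbf z\in T}\Big|\sum_i[\phi_i(z_i)-\E\phi_i(z_i)]\Big|\le4\,\E\sup_{\mathbf z\in T}\Big|\sum_i\sigma_iz_i\Big|
\]
for bounded $T\subset\R^n$ and independent random $1$-Lipschitz functions $\phi_i$ vanishing at $0$. Therefore
\[
\E\sup_{\|\et\|=r}|G_n(\et)-\E G_n(\et)|\le4r\,\E\Big\|\sum_i\sigma_i\xx_i\Big\|\le4r\sqrt{R_0d_n}.
\]
By Markov's inequality, $G_n\ge cr^2$ on the whole sphere with the stated probability. As $G_n$ is convex and $G_n(\mathbf 0)=0$, the ratio $G_n(\et)/\|\et\|$ is nondecreasing along rays, which gives the claim.
\end{proof}

The next lemma is the key step. Its ridge term serves only to make the minimizer unique and continuous.

\begin{lemma}\label{l:orth}
Suppose that $f$ lies between two positive constants on an interval and vanishes elsewhere. Fix $\eg\in\R^{d_n}$ and $\mu>0$, and let $\widetilde\et$ minimize
\[
H(\et)\equiv G_n(\et)+\eg^t\et+\mu\|\et\|^2 .
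\]
Put $U_i\equiv F(\varepsilon_i)$, $V_i\equiv F(\xx_i^t\widetilde\et)$, $I_i\equiv\ind_{U_i=V_i}$, and
\begin{align*}
\xi_i&\equiv\ind_{U_i\le V_i}-\ind_{U_i\le\tau}-(V_i-\tau)-U_iI_i,\\
\zeta_i&\equiv(1-2U_i)(V_i-\tau)+U_i(1-U_i)I_i .
\end{align*}
Then $\E[\xi_i\xi_j]=\E[\zeta_i\zeta_j]=0$ for $i\ne j$.
\end{lemma}
\begin{proof}
By strong convexity, $\widetilde\et$ is a continuous function of $(\varepsilon_1,\dots,\varepsilon_n)$. Divide $\R^n$ into finitely many cells according to the signs ($+$, $-$ or $0$) of the residuals $\varepsilon_i-\xx_i^t\widetilde\et$. Consider one cell, and let $J$ index its zero residuals. On the affine space $\{\et;\ \xx_i^t\et=\varepsilon_i,\ i\in J\}$ and near $\widetilde\et$, the function $H$ equals $\mu\|\et-\mathbf z\|^2$ plus a constant, where $\mathbf z$ depends only on the cell. So $\widetilde\et$ is the projection of $\mathbf z$ on that space. On the cell, it is therefore an affine function of $(\varepsilon_i)_{i\in J}$ alone. Being continuous and made of finitely many affine maps, $\widetilde\et$ is Lipschitz.

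We now take as variables the $U_i$, which are independent and uniform on $(0,1)$. Both $F$ and its inverse on $(0,1)$ are Lipschitz, and $U_i-V_i$ has the sign of the $i$th residual. Let $K$ be one of the two functions
\[
\min(u,v)-\min(u,\tau)-u(v-\tau),\qquad\qquad u(1-u)(v-\tau)
\]
on $[0,1]^2$. Then $k_i\equiv K(U_i,V_i)$ extends to a Lipschitz function on $[0,1]^n$ that vanishes for $U_i\in\{0,1\}$. On a cell,
\[
k_i=K(U_i,U_i)\quad\text{if }i\in J,\qquad\qquad k_i=K\big(U_i,\varphi_i((U_l)_{l\in J})\big)\quad\text{if }i\notin J,
\]
with $\varphi_i$ Lipschitz. We may differentiate these formulas, since two Lipschitz functions have the same gradient almost everywhere on the set where they agree. Writing $\partial_i=\partial/\partial U_i$, we find that $\partial_ik_i=\xi_i$ for the first choice of $K$, and $\partial_ik_i=\zeta_i$ for the second. For $j\ne i$, we find that $\partial_jk_i=0$ if $i\in J$, and $\partial_ik_j=0$ if $i\notin J$. Two integrations by parts now give
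\[
\E[\partial_ik_i\,\partial_jk_j]=\E[\partial_jk_i\,\partial_ik_j]=0 .
\]
To justify them, fix the other variables and extend $k_i,k_j$ to the $(U_i,U_j)$-plane by composing with the projection on $[0,1]^2$. The extensions are supported in two perpendicular strips. After mollification, their supports still have a bounded intersection, so no boundary terms arise. Bounded convergence then removes the mollification.
\end{proof}

\begin{lemma}\label{l:lin}
Assume (A1) and (A2). Let $r_n$, $\eg_n$ and the unit vectors $\eu=\eu_n$ be deterministic, with $r_n/\sqrt{d_n}\to\infty$, $\delta_n\equiv r_nh_n\to0$ and $\|\eg_n\|\to0$. Suppose that, w.h.p., a random vector $\widehat\et$ lies in the ball $\|\et\|\le r_n$ and minimizes $G_n(\et)+\eg_n^t\et$ there up to a deterministic $o(1)$. Then
\[
f(0)\,\eu^t\widehat\et=\sum_iw_i\psi_i+o_\PP(1),\qquad w_i\equiv\eu^t\eS^{-1}\xx_i,\quad\psi_i\equiv\tau-\ind_{\varepsilon_i\le0}.
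\]
\end{lemma}
\begin{proof}
Redraw each $\varepsilon_i>a$ uniformly in $(a,2a)$, and each $\varepsilon_i<-a$ uniformly in $(-2a,-a)$, independently. Since $\delta_n\le a$, this changes neither the $\psi_i$ nor $G_n$ on the ball. We may thus use Lemma \ref{l:orth} and its notation, with $\eg=\eg_n$ and $\mu=r_n^{-3}$.

We first prove the expansion for $\widetilde\et$. By Lemma \ref{l:growth} and $H(\widetilde\et)\le H(\mathbf 0)=0$, the event $\mathcal E\equiv\{\|\widetilde\et\|\le r_n\}$ holds w.h.p. Put $y_i\equiv\xx_i^t\widetilde\et$. On $\mathcal E$,
\begin{equation}\label{e:V}
|V_i-\tau|\le C\delta_n,\qquad|V_i-\tau-f(0)y_i|\le Cy_i^2,\qquad\sum_iy_i^2\le R_0r_n^2 .
\end{equation}
The variables $|\xi_i|$ and $|\zeta_i|$ never exceed $3$, and they are at most $C\delta_n$ on $\mathcal E\cap\{|U_i-\tau|>C\delta_n\}$. Hence
\begin{equation}\label{e:small}
\max_i\E[\xi_i^2+\zeta_i^2]\le C\big(\delta_n+\PP[\mathcal E^c]\big)\to0 .
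\end{equation}

The first-order condition for $\widetilde\et$ is $\sum_is_i\xx_i=\eg_n+2\mu\widetilde\et$, where $s_i=\tau-\ind_{U_i\le V_i}+t_iI_i$ for some $t_i\in[0,1]$. In particular, $|\sum_iw_is_i|\le(\|\eg_n\|+2r_n^{-2})/r_0=o(1)$ on $\mathcal E$. By the definition of $\xi_i$,
\[
\psi_i-(V_i-\tau)=s_i+\xi_i+(U_i-t_i)I_i .
\]
Multiply by $w_i$ and sum, using \eqref{e:V} and $\sum_iw_iy_i=\eu^t\widetilde\et$. The remainder $R\equiv\sum_iw_i\psi_i-f(0)\eu^t\widetilde\et$ then satisfies, on $\mathcal E$,
\[
|R|\le o(1)+\Big|\sum_iw_i\xi_i\Big|+\sum_i|w_i|I_i+C\sum_i|w_i|y_i^2 .
\]
The interpolated points are controlled by the $\zeta_i$: on $\mathcal E$, \eqref{e:V} gives
\[
\tfrac12\tau(1-\tau)I_i\le U_i(1-U_i)I_i\le\zeta_i-f(0)(1-2U_i)\xx_i^t\widetilde\et+Cy_i^2 .
\]
Inserting this bound and applying the Cauchy--Schwarz inequality, we obtain, on $\mathcal E$,
\[
cR^2\le o(1)+\Big(\sum_iw_i\xi_i\Big)^2+\Big(\sum_i|w_i|\zeta_i\Big)^2+r_n^2\Big\|\sum_i|w_i|(1-2U_i)\xx_i\Big\|^2+r_n^2\sum_iw_i^2y_i^2 .
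\]
We take expectations, noting that $\sum_iw_i^2\le1/r_0$. The first two sums contribute $o(1)$, by Lemma \ref{l:orth} and \eqref{e:small}. The third has independent centered terms and contributes at most $C\delta_n^2$. For the last one, let
\[
m\equiv\sup_{\|\eu\|=1}\E\big[(\eu^t\widetilde\et)^2\ind_{\mathcal E}\big]\le r_n^2,
\]
so that $\E[y_i^2\ind_{\mathcal E}]\le h_n^2m$. Thus, uniformly over unit vectors $\eu$,
\begin{equation}\label{e:R}
\E[R^2\ind_{\mathcal E}]\le o(1)+C\delta_n^2m .
\end{equation}
Since $\E(\sum_iw_i\psi_i)^2\le C$, this implies $m\le C+C\delta_n^2m$, and so $m=O(1)$. Now \eqref{e:R} gives $R=o_\PP(1)$.

It remains to pass to $\widehat\et$. As $\mu r_n^2\to0$, there are numbers $e_n>0$ tending to $0$ such that, w.h.p., $\widehat\et$ minimizes $H$ on the ball up to $e_n^2$. Let $\et^\pm$ minimize $H(\et)\mp e_n\eu^t\et$. What we have just proved applies to $\et^\pm$, with $\eg_n\mp e_n\eu$ in place of $\eg_n$. So both lie in the ball w.h.p., and both have the stated expansion. Finally, w.h.p.,
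\[
\pm e_n\eu^t(\widehat\et-\et^\pm)\le H(\widehat\et)-H(\et^\pm)\le e_n^2 .
\]
Hence $\eu^t\et^--e_n\le\eu^t\widehat\et\le\eu^t\et^++e_n$, and $\widehat\et$ has the same expansion.
\end{proof}

\end{document}
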